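# A Steady-State Characterization of D-Stabilizability by Local Dynamics with Application to Decentralized Integral Control of Stable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent tuning of decentralized low-gain integrators rests on D-stability, a restrictive property which is hard to check and hard to design for. We solve the design problem when each loop may use a linear controller of any order, with one tuning parameter that scales its bandwidth. For a compact set of DC gains, the slow dynamics can be made robustly block D-stable if and only if the loops can be closed independently along paths of static gains without a determinant vanishing. Under this condition, an explicit design globally regulates every globally Lipschitz, uniformly globally exponentially stable nonlinear plant whose steady-state Jacobians lie in the set. It does so for all small constant tunings and all sets of closed loops. For scalar loops, the condition is that the gains be P-matrices up to a fixed choice of signs, so the classical necessary conditions on principal minors become sufficient. For $N\ge9$ scalar LTI loops with effective gains in $[1,\kappa]$, $\kappa\ge2$, the least order per loop that serves the whole class is $\Theta(N\log\kappa)$.

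## I. Introduction

D-stability asks that a matrix remain Hurwitz when its rows, or blocks of rows, are multiplied by arbitrary positive numbers. It enters control theory through the low-gain integrators

$$
\dot\eta_i=-\varepsilon_ie_i,\qquad u_i=K_i\eta_i,\qquad i=1,\dots,N, \tag{1}
$$

whose parameters $\varepsilon_i>0$ are chosen by different operators. Consider a stable LTI plant with DC gain $G$. Casasanta and Simpson-Porco [1] prove by a Lyapunov argument that robust block D-stability of $-GK$ gives stability for all small tunings and all sets of closed loops; see also [2], [3]. They point out that the design of D-stable matrices is largely open, and they name nonlinear decentralized control and feedback-based optimization as the intended applications.

Two gaps stand in the way. The first is present for linear plants. With scalar loops, stability of every set of loops requires that $G$ have positive principal minors, after a choice of signs. This is the basis of the Niederlinski and relative gain pairing rules [3], [4]. Determinant conditions are known to suffice in several cases when the gains are fixed and coordinated [5], for example by separating them widely as in Fisher and Fuller [6]. They do not imply D-stability, and so they do not permit independent tuning of (1).

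The second gap concerns nonlinear plants. Low-gain results such as [7]–[9] assume monotonicity, passivity-type or contraction properties of the steady-state map. Stability of every linearization is not enough for (1), since the Kalman and Markus–Yamabe conjectures are false [10].

We close both gaps by allowing each loop additional states, all driven at the speed $\varepsilon_i$. Each operator still has one parameter. It scales the bandwidth of the local controller, as in internal model control (IMC) [11]. For (1), this is the same as scaling the gain. For higher orders the distinction matters: if only the gain of a fixed rational controller is scaled, a non-strict form of D-stability remains necessary [3].

*Contributions:* Theorem 1 gives a necessary and sufficient steady-state condition under which such controllers can make the slow dynamics robustly block D-stable over a compact set of DC gains. The same condition, imposed pointwise on the steady-state Jacobians, yields global exponential regulation of Lipschitz, uniformly globally exponentially stable nonlinear plants under arbitrary small constant tunings. The design and its tuning range are explicit, and the numerical constants do not depend on $N$.

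The condition reduces to the classical determinant signs for any number of scalar loops, where input limits can also be enforced. It does so too for two square multivariable loops with a given DC gain, but not in general for four loops. Theorem 2 determines, up to a constant factor, the order needed for a class of scalar LTI loops.

Several ingredients are classical. Banks of first-order filters with small phase lag go back to Bode [12] and are used to approximate fractional integrators [13]. Kellogg [14] showed that the spectrum of a P-matrix avoids a sector about the negative real axis, which suggests that small lag should help. Testing stability along the positive real axis is standard in simultaneous stabilization [15], and our lower bound uses an integral estimate of Newman [16]. The step that reaches nonlinear plants is a small-gain argument in a fractional smoothness (Nikol'skii) seminorm.

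*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\|\cdot\|_T$ for the norm of $L^2[0,T]$. Let $\mathrm j=\sqrt{-1}$ and $\mathcal I_N=\{1,\dots,N\}$. For $\sigma\subseteq\mathcal I_N$, $A_{\sigma,\sigma}$ is the block principal submatrix indexed by $\sigma$, and an empty determinant equals one. A *P-matrix* is a matrix whose principal minors are all positive. Given local matrices such as $K_i$, the symbol $K$ denotes $\mathrm{blkdiag}(K_1,\dots,K_N)$.

## II. Review of Block D-Stability and Problem Setup

For a fixed partition into $N$ blocks, let $\mathcal D_{\rm blk}$ consist of the matrices $\mathrm{blkdiag}(d_1I,\dots,d_NI)$ with all $d_i>0$.

**Definition 1.** A matrix $A$ is *block D-stable* if $DA$ is Hurwitz for all $D\in\mathcal D_{\rm blk}$. It is *robustly block D-stable* if all matrices in some neighbourhood of $A$ are block D-stable.

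**Proposition 1** ([1, Proposition 2]). *Block principal submatrices of a robustly block D-stable matrix are robustly block D-stable.*

We consider plants

$$
\dot x=f(x,u),\qquad e=g(x,u), \tag{2}
$$

with local inputs $u_i\in\mathbb R^{m_i}$ and local errors $e_i\in\mathbb R^{p_i}$. Constant references and disturbances are absorbed into $f$ and $g$, and memoryless plants are allowed. Given a set $\mathcal G$ of matrices, call (2) *admissible for $\mathcal G$* if the following hold.

- **(A1)** The maps $f$ and $g$ are globally Lipschitz, and $f(\bar x(u),u)=0$ for some globally Lipschitz map $\bar x$.
- **(A2)** There are $c_0,\alpha>0$ such that $|x(t)-\bar x(u)|\le c_0e^{-\alpha t}|x(0)-\bar x(u)|$ for all initial states and all constant $u$.
- **(A3)** The steady-state map $\pi(u)=g(\bar x(u),u)$ is $C^1$, and its Jacobian belongs to $\mathcal G$ at every $u$.

Every stable LTI plant with DC gain in $\mathcal G$ is admissible. The following standard estimate is proved in the Appendix.

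**Lemma 1.** *Under (A1)–(A2) there are $c,\lambda>0$ such that, for every $C^1$ input and every $T>0$, the deviation $\xi=x-\bar x(u)$ satisfies*

$$
\|\xi\|_T\le c\big(|\xi(0)|+\|\dot u\|_T\big),\qquad
\|e-\pi(u)\|_T\le c|\xi(0)|+\lambda\|\dot u\|_T. \tag{3}
$$

The local controllers have the form

$$
\dot z_i=\varepsilon_i(F_iz_i-H_ie_i),\qquad u_i=K_iz_i. \tag{4}
$$

We always require *integral action*, meaning that $F_iz_i=H_ie_i$ implies $e_i=0$. The controller (1) is the case $F_i=0$, $H_i=I$. The slow dynamics associated with a DC gain $G$ are described by

$$
\mathcal A(G)=F-HGK,
$$

partitioned according to the states $z_i$. As in [1], a *configuration* $\sigma\subseteq\mathcal I_N$ lists the closed loops, and the other inputs are held constant.

**Problem 1.** Given $\mathcal G$, find controllers (4) with the following property. For each admissible plant there is $\varepsilon^\star>0$ such that the closed loop has a globally exponentially stable equilibrium for every configuration, every value of the held inputs, and all constant tunings $\varepsilon_i\in(0,\varepsilon^\star)$.

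By integral action, the errors of the closed loops vanish at this equilibrium. Taking the memoryless plant $e=Gu$ and rescaling time, we see that any solution makes $\mathcal A(G)_{\sigma,\sigma}$ block D-stable for all $G\in\mathcal G$ and all $\sigma$.

We will use the IMC form of (4).

**Lemma 2.** *Let $M_i\in\mathbb R^{p_i\times m_i}$ be such that $\hat F_i=F_i-H_iM_iK_i$ is Hurwitz, and put $\hat Q_i(s)=K_i(sI-\hat F_i)^{-1}H_i$. Then $\hat Q_i(\infty)=0$ and $M_i\hat Q_i(0)=I$. Moreover, let $\operatorname{Re}s_i\ge0$ for $i\in\sigma$, and let $s_i=\infty$ otherwise. With $S=\mathrm{blkdiag}(s_iI)_{i\in\sigma}$ and $\hat Q=\mathrm{blkdiag}(\hat Q_i(s_i))_{i\in\mathcal I_N}$,*

$$
\det\big(S-\mathcal A(G)_{\sigma,\sigma}\big)=\det\big(I+\hat Q(G-M)\big)\prod_{i\in\sigma}\det(s_iI-\hat F_i). \tag{5}
$$

*Proof.* For any $y$, the vector $z=-\hat F_i^{-1}H_iy$ satisfies $F_iz=H_i(M_iK_iz-y)$. Integral action gives $M_i\hat Q_i(0)y=y$. Identity (5) follows from $\mathcal A(G)=\hat F-H(G-M)K$ and $\det(I+XY)=\det(I+YX)$. ∎

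## III. Main Result: A Characterization of D-Stabilizability by Local Dynamics

In Lemma 2, the value $\hat Q_i=0$ describes an open loop, and $M_i\hat Q_i=I$ describes perfect regulation. Our condition asks that each loop be able to move from the first situation to the second, whatever progress the others have made.

**Definition 2.** A *closing path* for $\mathcal G$ consists of matrices $M_i\in\mathbb R^{p_i\times m_i}$ and continuous maps $Q_i:[0,1]\to\mathbb R^{m_i\times p_i}$, with $Q_i(0)=0$ and $M_iQ_i(1)=I$, such that $Q(\theta)=\mathrm{blkdiag}(Q_i(\theta_i))$ satisfies

$$
\det\big(I+Q(\theta)(G-M)\big)\ne0\qquad\text{for all }\theta\in[0,1]^N,\ G\in\mathcal G. \tag{6}
$$

Given a closing path for a compact set $\mathcal G$ and an integer $q\ge1$, define

$$
W_{ik}=Q_i\big(\tfrac kq\big)-Q_i\big(\tfrac{k-1}q\big),\qquad \delta=\max_{i,k}\|W_{ik}\|,
$$

$$
\beta=\max_{\theta,G}\big\|(G-M)\big(I+Q(\theta)(G-M)\big)^{-1}\big\|,
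$$

and consider the controllers

$$
\dot z_{ik}=\varepsilon_i2^{1-k}(M_iu_i-e_i-z_{ik}),\quad k=1,\dots,q,\qquad u_i=\sum_{k=1}^qW_{ik}z_{ik}. \tag{7}
$$

These have the form (4). At rest, $u_i=Q_i(1)(M_iu_i-e_i)$, and multiplication by $M_i$ gives $e_i=0$. They therefore have integral action. For $q=1$ they reduce to (1).

**Theorem 1.** *For a nonempty compact set $\mathcal G$, the following are equivalent.*

1. *Problem 1 is solvable for some neighbourhood of $\mathcal G$.*
2. *There are controllers (4) for which $\mathcal A(G)$ is robustly block D-stable for every $G\in\mathcal G$.*
3. *$\mathcal G$ has a closing path.*

*When these hold, there is a closing path in which $M$ is the block diagonal part of any prescribed element of $\mathcal G$. Moreover, for any closing path and any $q$ with $54\beta\delta\le1$, the controllers (7) solve Problem 1 for $\mathcal G$, with*

$$
\varepsilon^\star=\frac1{9\delta\lambda},
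$$

*where $\lambda$ is the plant constant in (3).*

By uniform continuity, $54\beta\delta\le1$ holds for all large $q$. Condition (6) involves only the nonsingularity of real matrices, and $\mathcal G$ need not be convex. The nonlinear conclusion has content even for one square loop. Taking $M=I$ and $Q(\theta)=\theta I$, it suffices that no matrix in $\mathcal G$ have an eigenvalue in $(-\infty,0]$.

*Proof.* We first show that (7) solves Problem 1. Fix an admissible plant, a nonempty configuration $\sigma$, the held inputs, and tunings with $\bar\varepsilon=\max_{i\in\sigma}\varepsilon_i<\varepsilon^\star$. The empty configuration is covered by (A2).

*Step 1: a static inequality.* Define

$$
\Phi(u)=Mu-\pi(u),\qquad \Psi_\theta(u)=u-Q(\theta)\Phi(u).
$$

The Jacobian of $\Psi_\theta$ is one of the matrices in (6), so its inverse is uniformly bounded. Hadamard's theorem states that a $C^1$ self-map of Euclidean space with this property is a diffeomorphism [17, Theorem 5.3.10]. The Jacobian of $\Phi\circ\Psi_\theta^{-1}$ has norm at most $\beta$. Hence, for all $u,u'$ and all $\theta\in[0,1]^N$,

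$$
|\Phi(u)-\Phi(u')|\le\beta\,\big|u-u'-Q(\theta)\big(\Phi(u)-\Phi(u')\big)\big|. \tag{8}
$$

Let $\theta$ be the indicator vector of $\sigma$. Since $\Psi_\theta$ is onto, there is $\bar u$ which agrees with the held inputs outside $\sigma$ and satisfies $\bar u_i=Q_i(1)\Phi_i(\bar u)$ for $i\in\sigma$. Then $x=\bar x(\bar u)$, $z_{ik}=\Phi_i(\bar u)$ is an equilibrium.

*Step 2: the loop in operator form.* The closed loop is globally Lipschitz, so its solutions exist for all time. Along a solution, put

$$
\tilde u=u-\bar u,\qquad \tilde z_{ik}=z_{ik}-\Phi_i(\bar u),\qquad v=\Phi(u)-\Phi(\bar u),\qquad \zeta=\pi(u)-e.
$$

All these signals are extended by zero to $t<0$. With $\tau_{ik}=2^{k-1}/\varepsilon_i$, equation (7) reads

$$
\tau_{ik}\dot{\tilde z}_{ik}=-\tilde z_{ik}+v_i+\zeta_i. \tag{9}
$$

Define the filters

$$
(\mathcal L_\tau y)(t)=\int_0^\infty\tau^{-1}e^{-r/\tau}y(t-r)\,dr,\qquad
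(\mathcal Qy)_i=\sum_{k=1}^qW_{ik}\mathcal L_{\tau_{ik}}y_i\quad(i\in\sigma),
$$

and set $(\mathcal Qy)_i=0$ for $i\notin\sigma$. Then

$$
\tilde u=\mathcal Qv+\mathcal Q\zeta+d, \tag{10}
$$

where $d_i(t)=\sum_kW_{ik}e^{-t/\tau_{ik}}\tilde z_{ik}(0)$ for $t\ge0$ and $i\in\sigma$, and $d_i(t)=0$ otherwise.

For signals that vanish at negative times, let

$$
(\Delta_hy)(t)=y(t)-y(t-h),\qquad [y]_T=\sup_{h>0}h^{-1/3}\|\Delta_hy\|_T.
$$

The next lemma is proved in the Appendix.

**Lemma 3.** *Let $T>0$, and let $y$ be locally square integrable and zero at negative times.*

- *(a) For each $h>0$ there is $\theta\in[0,1]^N$ such that $\|\Delta_h(\mathcal Qy-Q(\theta)y)\|_T\le27\delta h^{1/3}[y]_T$.*
- *(b) $\|\frac d{dt}\mathcal Qy\|_T\le11\delta\bar\varepsilon^{2/3}[y]_T$.*
- *(c) $[\mathcal Qy]_T\le10\delta\bar\varepsilon^{1/3}\|y\|_T$ and $\|\frac d{dt}\mathcal Qy\|_T\le4\delta\bar\varepsilon\|y\|_T$.*

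Part (a) carries the main idea. The operator $\mathcal Q$ is not close to any one static gain. On increments of a given length $h$, however, it is close to a point of the closing path, whatever the ratios of the tunings. Since (8) holds for each increment separately, we may use a different point for each $h$.

*Step 3: small gain.* Let $X=(\xi,\tilde z)$. As $\bar x$ is Lipschitz, $|X|$ is comparable to the distance from the equilibrium. Below, $C$ denotes constants that may depend on the plant, controllers and tunings, but not on $T$ or $X(0)$.

The signal $v$ is Lipschitz on $[0,T]$ and has at most one jump, at $t=0$. Thus $\|\Delta_hv\|_T=O(\min\{h^{1/2},1\})$, and $[v]_T$ is finite. In the same way, exponential decay gives $[d]_T+\|\dot d\|_T\le C|X(0)|$, with derivatives taken on $t>0$.

Apply (8) to $u(t)$ and $u(t-h)$, reading $u=\bar u$ at negative times. For every $h$ and $\theta$, this gives

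$$
\|\Delta_hv\|_T\le\beta\,\|\Delta_h(\tilde u-Q(\theta)v)\|_T.
$$

Insert (10), choose $\theta$ by Lemma 3(a), divide by $h^{1/3}$, and take the supremum over $h$. With Lemma 3(c), we obtain

$$
[v]_T\le27\beta\delta[v]_T+10\beta\delta\bar\varepsilon^{1/3}\|\zeta\|_T+C|X(0)|.
$$

Since $27\beta\delta\le\frac12$,

$$
[v]_T\le20\beta\delta\bar\varepsilon^{1/3}\|\zeta\|_T+C|X(0)|. \tag{11}
$$

Differentiating (10) and using (11) with Lemma 3(b)–(c) yields

$$
\|\dot u\|_T\le(220\beta\delta+4)\delta\bar\varepsilon\|\zeta\|_T+C|X(0)|\le9\delta\bar\varepsilon\|\zeta\|_T+C|X(0)|.
$$

Combine this with (3) and $9\delta\lambda\bar\varepsilon<1$. The result is

$$
\|\dot u\|_T+\|\zeta\|_T+\|\xi\|_T+[v]_T\le C|X(0)|. \tag{12}
$$

*Step 4: exponential stability.* Because $v$ vanishes at negative times,

$$
\|v\|_T=\|\Delta_Tv\|_T\le T^{1/3}[v]_T.
$$

It follows from (9) and (12) that

$$
\int_0^T|X(t)|^2\,dt\le C(1+T^{2/3})|X(0)|^2.
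$$

Fix $T>1$ with $C(1+T^{2/3})\le(T-1)/4$. Every solution then satisfies $|X(t)|\le|X(0)|/2$ at some $t\in[1,T]$. On $[0,T]$, Grönwall's inequality bounds $|X(t)|$ by a fixed multiple of $|X(0)|$. The closed loop is autonomous, so iteration proves global exponential stability.

We now prove the equivalences.

*3 ⇒ 1.* By compactness, a closing path for $\mathcal G$ is also a closing path for some compact neighbourhood of $\mathcal G$. Apply Steps 1–4 to that neighbourhood.

*3 ⇒ 2.* Use (7) with $54\beta\delta\le1$. Let $G\in\mathcal G$, $D=\mathrm{blkdiag}(\varepsilon_iI)\in\mathcal D_{\rm blk}$ and $\operatorname{Re}s\ge0$. Suppose that $(sD^{-1}-\mathcal A(G))z=r$. With $u=Kz$ and $v=(M-G)u$, this means

$$
z_{ik}=\frac{v_i+2^{k-1}r_{ik}}{1+\tau_{ik}s}.
$$

Let $q\theta_i$ be the number of indices $k$ with $\tau_{ik}|s|\le1$. We have

$$
|(1+\tau s)^{-1}-1|\le|\tau s|,\qquad |(1+\tau s)^{-1}|\le\min\{1,|\tau s|^{-1}\}. \tag{13}
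$$

Summing two geometric series gives $|u-Q(\theta)v|\le4\delta|v|+C'|r|$, with $C'$ independent of $s$ and $D$. The definition of $\beta$ gives $|v|\le\beta|u-Q(\theta)v|$. Since $4\beta\delta<1$, we obtain $|z|\le C''|r|$, again uniformly. Thus $sD^{-1}-\mathcal A(G)-B$ is nonsingular whenever $\|B\|<1/C''$. This is robust block D-stability.

*1 ⇒ 3 and 2 ⇒ 3.* Under either hypothesis, $\mathcal A(G')_{\sigma,\sigma}$ is block D-stable for all $\sigma$ and all $G'$ in a neighbourhood of $\mathcal G$. In the second case this follows from Proposition 1. Choose any $G^0\in\mathcal G$ and set $M_i=G^0_{i,i}$. Each $\hat F_i$ is then Hurwitz, so Lemma 2 applies. We claim that

$$
Q_i(\theta_i)=\hat Q_i(s_i),\qquad s_i=(1-\theta_i)/\theta_i,
$$

defines a closing path. Continuity and the endpoint conditions follow from Lemma 2.

Let $\theta\in[0,1)^N$ and $\sigma=\{i:\theta_i>0\}$. The Hurwitz matrix $S^{-1}\mathcal A(G')_{\sigma,\sigma}$ does not have the eigenvalue $1$. By (5), $I+Q(\theta)(G'-M)$ is nonsingular for all $G'$ in the neighbourhood.

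Finally, suppose that $(I+Q(\theta)(G-M))u=0$ for some $\theta\in[0,1]^N$, $G\in\mathcal G$ and $u\ne0$. Put $v=(M-G)u$, so that $u=Q(\theta)v$. Let $\theta'\in[0,1)^N$ tend to $\theta$, and set

$$
u'=Q(\theta')v,\qquad G'=G+\frac{\big((M-G)u'-v\big)u'^{\mathsf T}}{|u'|^2}.
$$

Then $u'\to u$, $G'\to G$ and $(M-G')u'=v$. Hence $(I+Q(\theta')(G'-M))u'=0$, which contradicts the preceding paragraph. ∎

## IV. Application to Decentralized Integral Control

In this section all loops are square, that is, $m_i=p_i$. Suppose Problem 1 is solvable for $\mathcal G$, and let $M$ be the block diagonal part of some element of $\mathcal G$. A Hurwitz matrix $A$ satisfies $\det(-A)>0$. Setting $s_i=0$ for $i\in\sigma$ in (5) therefore recovers the classical necessary condition

$$
\frac{\det G_{\sigma,\sigma}}{\prod_{i\in\sigma}\det M_i}>0\qquad\text{for all }\sigma\subseteq\mathcal I_N,\ G\in\mathcal G. \tag{14}
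$$

### A. Scalar Loops

**Corollary 1.** *Let all loops be scalar, and let $\mathcal G$ be nonempty and compact. Problem 1 is solvable for $\mathcal G$ if and only if there is a diagonal matrix $M$ with diagonal entries $\pm1$ such that $MG$ is a P-matrix for every $G\in\mathcal G$. If the signs of the errors are chosen so that $M=I$, a solution is*

$$
\dot z_{ik}=\varepsilon_i2^{1-k}(u_i-e_i-z_{ik}),\qquad u_i=\frac1q\sum_{k=1}^qz_{ik}, \tag{15}
$$

*for any positive integer $q\ge54\beta$, where $\beta$ is computed with $Q(\theta)=\mathrm{diag}(\theta)$.*

*Proof.* Necessity is (14), with each $M_i$ replaced by its sign. For sufficiency, take $Q_i(\theta_i)=\theta_iM_i$. The determinant in (6) is affine in each $\theta_i$, and its values at the vertices of the cube are the principal minors of $MG$. It is therefore positive on the cube. Apply Theorem 1 with $\delta=1/q$. ∎

Thus every loop can use the same design, which averages $q$ first-order filters of $u_i-e_i$. Input limits require only a small change.

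**Corollary 2.** *Let $\mathcal G$ be a nonempty compact set of P-matrices, and let $U_1,\dots,U_N$ be nonempty compact intervals. In (15), replace $u_i-e_i$ by its projection onto $U_i$, and let $q\ge54\beta$. For every admissible plant, configuration, value of the held inputs, and constant tunings $0<\varepsilon_i<q/(9\lambda)$, the closed loop has a globally exponentially stable equilibrium. Its input satisfies*

$$
\bar u_i\in U_i,\qquad \pi_i(\bar u)(y-\bar u_i)\ge0\quad\text{for all }y\in U_i,\ i\in\sigma. \tag{16}
$$

*If a closed loop starts with all $z_{ik}(0)\in U_i$, then $u_i(t)\in U_i$ for all $t\ge0$.*

*Proof.* Let $\Phi^U$ be $\Phi$ followed by projection onto $\prod_iU_i$. For any two inputs, the increments satisfy $\Delta\Phi^U=\Lambda\,\Delta\Phi$ for some diagonal $\Lambda$ with entries in $[0,1]$. Applying (8) with the gain $\mathrm{diag}(\theta)\Lambda$ gives

$$
|\Delta\Phi^U|\le|\Delta\Phi|\le\beta\,|\Delta u-\mathrm{diag}(\theta)\Delta\Phi^U|.
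$$

Thus $\Phi^U$ also satisfies (8). Brouwer's theorem gives $\bar u$, equal to the held inputs outside $\sigma$, with $\bar u_i=\Phi_i^U(\bar u)$ for $i\in\sigma$. This is (16).

Steps 2–4 now apply with $\Phi^U$ in place of $\Phi$, and with $\zeta$ equal to the projection of $u-e$ minus $\Phi^U(u)$. Indeed, $|\zeta|\le|e-\pi(u)|$. Finally, each $z_{ik}$ moves towards a point of $U_i$, so $U_i$ is invariant. ∎

In feedback-based optimization, $\pi_i$ is the derivative of agent $i$'s steady-state cost with respect to its own input. Since $\partial\pi_i/\partial u_i>0$, that cost is convex in $u_i$, and (16) describes a Nash equilibrium among the active agents. Corollary 2 reaches it without monotonicity of the game and without any ordering of the agents' rates.

### B. Multivariable Loops

**Corollary 3.** *For two square loops of any sizes, Problem 1 is solvable for $\{G\}$ if and only if*

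$$
\det G\,\det G_{1,1}\,\det G_{2,2}>0.
$$

*It is then solvable for a neighbourhood of $G$.*

*Proof.* Necessity is (14). For sufficiency, put $M_i=G_{i,i}$, $Q_i=R_iM_i^{-1}$, $B=M_1^{-1}G_{1,2}$ and $C=M_2^{-1}G_{2,1}$. We know that $\det(I-BC)>0$. We need paths $R_1,R_2$ from $0$ to $I$ such that

$$
\det\big(I-R_1(\theta_1)BR_2(\theta_2)C\big)\ne0\quad\text{on }[0,1]^2.
$$

Split $\mathbb R^{m_1}$ into the spectral subspace of $BC$ for eigenvalues in $(1,\infty)$ and the complementary spectral subspace. Split $\mathbb R^{m_2}$ in the same way using $CB$. Both $B$ and $C$ respect these splittings. On the complementary subspaces, the choice $R_i=\theta_iI$ works.

On the remaining subspaces, $C$ is an isomorphism. Their dimension is even, because $\det(I-BC)>0$. We may choose bases in which $C=I$ and $B$ is triangular, with arbitrarily small off-diagonal entries. Paths that work for the diagonal part of $B$ also work for small perturbations of it. By pairing the eigenvalues, it thus suffices to treat $C=I$ and $B=\mathrm{diag}(b_1,b_2)$ with $b_1,b_2>1$.

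Choose a continuous, strictly increasing function $\psi$ with $\psi(0)=0$, $\psi(1)=1$ and $\psi(b_1)=b_2$. For $p=(x,y)\in\mathbb R^2$, let

$$
Z(p)=\begin{bmatrix}x&-y\\y&\psi(x)\end{bmatrix}.
$$

For distinct points $p$ and $p'$,

$$
\det\big(Z(p)-Z(p')\big)=(x-x')\big(\psi(x)-\psi(x')\big)+(y-y')^2>0.
$$

Let $p$ traverse the upper semicircle from $(0,0)$ to $(b_1,0)$. Let $p'$ traverse the vertical ray from $(1,-\infty)$ to $(1,0)$. These curves are disjoint, so $R_1=Z(p)B^{-1}$ and $R_2=Z(p')^{-1}$ are the required paths. ∎

With more loops, a winding number can obstruct the design even when (14) holds.

**Proposition 2.** *There is a matrix $G$, with three scalar loops and one loop of size two, such that all block principal minors equal one and the conditions of Theorem 1 fail for $\{G\}$.*

*Proof.* Let $y_0=y_3=(1,0)$, $y_1=(0,1)$ and $y_2=(-1,-1)$. These points form a triangle around the origin. For $l=1,2,3$, put $a_l=y_l-y_{l-1}$ and define $b_l$ by $b_l^{\mathsf T}y_{l-1}=b_l^{\mathsf T}y_l=1$. With $u_4\in\mathbb R^2$, define $e=Gu$ by

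$$
e_l=u_l-b_l^{\mathsf T}\Big(u_4+\sum_{k<l}a_ku_k\Big)\quad(l=1,2,3),\qquad e_4=u_4+\sum_{k=1}^3a_ku_k.
$$

The block diagonal part of $G$ is $I$. For $Q=\mathrm{blkdiag}(t_1,t_2,t_3,Q_4)$, eliminating the scalar variables gives

$$
\det\big(I+Q(G-I)\big)=\det\big(I+Q_4(E(t)-I)\big),
$$

$$
E(t)=(I+t_3a_3b_3^{\mathsf T})(I+t_2a_2b_2^{\mathsf T})(I+t_1a_1b_1^{\mathsf T}).
$$

Since $b_l^{\mathsf T}a_l=0$, we have $\det E(t)=1$. Hence all block principal minors equal one.

Suppose a closing path exists. By Theorem 1 we may take $M=I$. Each scalar path covers $[0,1]$, so

$$
y_0+Q_4(\theta_4)\big(E(t)y_0-y_0\big)\ne0\qquad\text{for all }t\in[0,1]^3,\ \theta_4\in[0,1].
$$

As $t_1,t_2,t_3$ rise from $0$ to $1$ in turn, $E(t)y_0$ travels once around the triangle. Decreasing $\theta_4$ from $1$ to $0$ contracts this curve to $y_0$ without meeting the origin, which is impossible. ∎

### C. The Required Controller Order

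We return to scalar loops. The *effective gain* of loop $i$, when the loops in a set $\sigma\not\ni i$ regulate perfectly, is

$$
\det G_{\sigma\cup\{i\},\sigma\cup\{i\}}\big/\det G_{\sigma,\sigma}.
$$

Let $\mathcal P(N,\kappa)$ be the set of $N\times N$ P-matrices whose effective gains all lie in $[1,\kappa]$. Every P-matrix belongs to such a set after scaling its columns. Let $q^\star(N,\kappa)$ be the least $q$ for which one collection of controllers (4), each of order at most $q$, solves Problem 1 restricted to LTI plants with DC gain in $\mathcal P(N,\kappa)$.

**Theorem 2.** *For $N\ge9$ and $\kappa\ge2$,*

$$
\frac{N-8}{40}\ln\kappa\ \le\ q^\star(N,\kappa)\ \le\ \lceil7N\ln\kappa\rceil.
$$

*Proof.* We begin with the upper bound. For $G\in\mathcal P(N,\kappa)$, let

$$
\chi(\theta)=\det\big(I+\mathrm{diag}(\theta)(G-I)\big),\qquad \ell(t)=t+(1-t)/\kappa.
$$

The polynomial $\chi$ is affine in each variable and positive on $[0,1]^N$. There, the ratio $\chi|_{\theta_i=1}/\chi|_{\theta_i=0}$ lies in $[1,\kappa]$, since this holds at the vertices. Replacing $\theta_i$ by $0$ or $1$ therefore multiplies $\chi$ by at most $1/\ell(\theta_i)$. The mixed derivative in the variables of a set $\sigma$ is an alternating sum of $2^{|\sigma|}$ such values, so

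$$
|\partial_\sigma\chi(\theta)|\le\chi(\theta)\prod_{i\in\sigma}\frac2{\ell(\theta_i)}.
$$

For complex $w$ with $|w_i|\le\ell(\theta_i)/(3N)$, Taylor expansion gives

$$
\left|\frac{\chi(\theta+w)}{\chi(\theta)}-1\right|\le\Big(1+\frac2{3N}\Big)^N-1<1. \tag{17}
$$

Let $q=\lceil7N\ln\kappa\rceil$, and define $0=t_0<\dots<t_q=1$ by $\ell(t_k)=\kappa^{k/q-1}$. Then

$$
W_k:=t_k-t_{k-1}\le2\big(e^{1/(7N)}-1\big)\ell(t_{k-1})<\frac{\ell(t_{k-1})}{3N}.
$$

Use (7) with $M=I$, the weights $W_k$, and the ratio $2$ replaced by $\rho>1$. The local filter is $\hat Q(s)=\sum_kW_k/(1+\rho^{k-1}s)$.

For nonzero $s$ with $\operatorname{Re}s\ge0$, choose $k$ to minimize $|\ln(\rho^{k-1}|s|)|$. By (13),

$$
|\hat Q(s)-t_{k-1}|\le W_k+\rho^{-1/2}.
$$

Fix $\rho$, depending only on $N$ and $\kappa$, so large that the right side is at most $\ell(t_{k-1})/(3N)$ for every $k$. Let $\hat Q_\varepsilon(s)$ be diagonal, with entries $\hat Q(s/\varepsilon_i)$ for closed loops and zero for open loops. By (17) and compactness, $I+\hat Q_\varepsilon(s)(G-I)$ has an inverse bounded uniformly over all tunings and all $\operatorname{Re}s\ge0$.

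A stable plant with transfer matrix $\hat G$ and DC gain $G$ satisfies $\|\hat G(s)-G\|\le c|s|$ in this half-plane. Also, $\|s\hat Q_\varepsilon(s)\|\le\bar\varepsilon$. Thus $I+\hat Q_\varepsilon(\hat G-I)$ is nonsingular there when $\bar\varepsilon$ is small. The closed loop is the feedback connection of the stable systems $\hat Q_\varepsilon$ and $\hat G-I$, so it is exponentially stable.

For the lower bound, take any solution of order at most $q$. Let $\Pi$ be the cyclic shift matrix, with the sign of one nonzero entry chosen so that $\det(Z+c\Pi)=\det Z+c^N$ for diagonal $Z$. For $c\ge0$, put

$$
G_c=I+(\kappa-1)(I+c\Pi)^{-1}.
$$

For diagonal $Q$,

$$
\det\big(I+Q(G_c-I)\big)=\frac{\prod_i\big(1+(\kappa-1)Q_i\big)+c^N}{1+c^N}. \tag{18}
$$

The principal minors of $G_c$ are therefore $(\kappa^{|\sigma|}+c^N)/(1+c^N)$, and $G_c\in\mathcal P(N,\kappa)$.

Since $I\in\mathcal P(N,\kappa)$, Lemma 2 applies with $M=I$. The functions $Y_i=1+(\kappa-1)\hat Q_i$ are stable, have degree at most $q$, and satisfy $Y_i(0)=\kappa$ and $Y_i(\infty)=1$. By (5) and (18) with $c=0$, they have no zeros in $\operatorname{Re}s\ge0$. Their phase lags $\varphi_i(\omega)=-\operatorname{Im}\log Y_i(\mathrm j\omega)$ are thus continuous and vanish at $0$ and $\infty$.

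Now let $c$ range over $(0,\infty)$. By (5) and (18), $\prod_iY_i(\mathrm j\omega_i)$ is never a negative real number for $\omega_i\in(0,\infty]$. Connectedness gives $|\sum_i\varphi_i(\omega_i)|<\pi$. The frequencies are independent, so

$$
\sum_i(\max\varphi_i-\min\varphi_i)\le2\pi.
$$

Some loop therefore has $|\varphi_i|\le2\pi/N$. We drop its index. Bode's phase integral [12], which is Cauchy's formula for $\log Y(s)/s$, gives

$$
\int_0^\infty\varphi(\omega)\,\frac{d\omega}\omega=\frac\pi2\ln\kappa. \tag{19}
$$

Write $Y=n/d$ in lowest terms, and write $n(-\mathrm j\omega)d(\mathrm j\omega)=a(\omega)+\mathrm jb(\omega)$. The real polynomials $a$ and $b$ are even and odd, respectively, and have degree at most $2q$. The function $R=b/a=\tan\varphi$ is odd and rational. It satisfies $|R|\le1/r_0$, where $r_0=\cot(2\pi/N)>1$. Hence

$$
J(\mu)=\int_0^\infty\log\frac{1+\mu R(\omega)}{1-\mu R(\omega)}\,\frac{d\omega}\omega
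$$

is holomorphic for $|\mu|<r_0$. We have $J(0)=0$, and $|J(\mathrm j)|=\pi\ln\kappa$ by (19).

The fraction inside the logarithm is $P(\omega)/P(-\omega)$, where $P=a+\mu b$. As in [16], each root $\nu$ of $P$ contributes at most

$$
\int_0^\infty\ln\frac{\omega+|\nu|}{\big|\omega-|\nu|\big|}\,\frac{d\omega}\omega\le\frac{\pi^2}2
$$

to $\operatorname{Re}J(\mu)$. Thus $\operatorname{Re}J\le\pi^2q$ on the disc. The Borel–Carathéodory inequality gives

$$
\pi\ln\kappa=|J(\mathrm j)|\le\frac{2\pi^2q}{r_0-1}.
$$

Since $1/x-\cot x$ is increasing on $(0,\pi/4]$, we have $r_0-1\ge(N-8)/(2\pi)$. Therefore $q\ge(N-8)\ln\kappa/(4\pi^2)$, which proves the lower bound. ∎

### D. Numerical Example

Particular plants may need far fewer states than the general bounds provide. Consider three scalar loops with the P-matrix

$$
G=\begin{bmatrix}1&0&3\\3&1&0\\0&3&1\end{bmatrix}.
$$

No controller of the form (1) solves Problem 1. Stability of the single loops forces $K_i>0$. If the products $\varepsilon_iK_i$ are equal, the slow dynamics are then a positive multiple of $-G$, which has the eigenvalues $\frac12\pm\frac{3\sqrt3}2\mathrm j$.

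One extra state per loop restores D-stability. Take $M=I$ and

$$
\hat Q_i(s)=\frac{1+100s}{1+300s}\cdot\frac1{1+s},\qquad\text{that is,}\qquad u_i=-\frac{1+100s}{s(201+300s)}\,e_i,
$$

with $s$ replaced by $s/\varepsilon_i$ under tuning. With all loops closed, $\det(I+\hat Q(G-I))=1+27\hat Q_1\hat Q_2\hat Q_3$. With any loop open, this determinant equals one.

For $\omega\le0.1$, the lag of $\hat Q_i(\mathrm j\omega)$ is below $36^\circ$. For $\omega>0.1$, its first factor has modulus below $0.335$ and lag below $4^\circ$. The modulus of its second factor is the cosine of that factor's lag. A total lag of $180^\circ$ thus requires at least two of the three scaled frequencies to exceed $0.1$. By concavity of $\ln\cos$, at such a point

$$
|\hat Q_1\hat Q_2\hat Q_3|\le\max\big\{(0.335\cos68^\circ)^2,\ (0.335\cos56^\circ)^3\big\}<\frac1{60}.
$$

Since $27<60$, the Nyquist criterion shows that $\mathcal A(G)_{\sigma,\sigma}$ is block D-stable for every configuration $\sigma$.

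## V. Conclusion

For local linear controllers of arbitrary order with independently tuned bandwidths, robust block D-stabilizability over a compact set of DC gains is equivalent to the existence of a closing path. The same condition gives global regulation of nonlinear plants satisfying (A1)–(A3). For scalar loops it is the P-matrix condition, up to signs.

The design may converge slowly, since its time constants span a factor $2^{q-1}$. Tunings and configurations have been assumed constant in time. We have not given a finite test for closing paths with general multivariable loops, and we do not know whether (14) suffices for a single DC gain with three loops.

## Appendix: Supporting Proofs

*Proof of Lemma 1.* Let $\phi_t(x,u)$ be the flow of (2) under the constant input $u$, and define

$$
V(x,u)=\sup_{t\ge0}e^{\alpha t/2}|\phi_t(x,u)-\bar x(u)|.
$$

By (A2), $|\xi|\le V\le c_0|\xi|$. The supremum can be restricted to $[0,T_0]$, where $c_0e^{-\alpha T_0/2}\le1$. By (A1) and Grönwall's inequality, $V$ is therefore globally Lipschitz, with some constant $L$.

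The definition also gives $V(\phi_t(x,u),u)\le e^{-\alpha t/2}V(x,u)$. Along a solution with a $C^1$ input, it follows that

$$
\dot V\le-\tfrac\alpha2V+L|\dot u|
$$

almost everywhere. Comparison and Young's convolution inequality give the first bound in (3). The second follows because $g$ is Lipschitz. ∎

*Proof of Lemma 3.* We use the elementary facts

$$
\|\mathcal L_\tau y\|_T\le\|y\|_T,\qquad \tau\tfrac d{dt}\mathcal L_\tau y=y-\mathcal L_\tau y,\qquad \|\Delta_hy\|_T\le2\|y\|_T.
$$

We also use $\|\Delta_hy\|_T\le h\|\dot y\|_T$ for locally absolutely continuous signals that vanish for $t\le0$.

Fix $h>0$. For each $n\in\mathbb Z$, a closed loop $i$ has at most one index $k$ with

$$
2^{n-1}h<\tau_{ik}\le2^nh.
$$

Let $b^n$ be the signal whose $i$th block is $y_i-\mathcal L_{\tau_{ik}}y_i$ for this $k$. The block is zero if there is no such $k$ or if loop $i$ is open. With $h_n=2^nh$,

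$$
|b_i^n(t)|\le\frac2{h_n}\int_0^\infty e^{-r/h_n}|\Delta_ry_i(t)|\,dr.
$$

The kernel on the right is the same for all loops. Minkowski's inequality therefore gives, with no dependence on $N$,

$$
\|b^n\|_T\le\frac2{h_n}\int_0^\infty e^{-r/h_n}r^{1/3}\,dr\;[y]_T\le2(2^nh)^{1/3}[y]_T. \tag{20}
$$

For closed loops, let $q\theta_i$ be the number of indices $k$ with $\tau_{ik}\le h$. For open loops, let $\theta_i=0$. Then $Q_i(\theta_i)=\sum_{k:\tau_{ik}\le h}W_{ik}$, and $\mathcal Qy-Q(\theta)y=y^{\rm s}-y^{\rm f}$, where

$$
y_i^{\rm f}=\sum_{k:\tau_{ik}\le h}W_{ik}(y_i-\mathcal L_{\tau_{ik}}y_i),\qquad
y_i^{\rm s}=\sum_{k:\tau_{ik}>h}W_{ik}\mathcal L_{\tau_{ik}}y_i.
$$

All these sums are empty for open loops. Since $\sum_{n\le0}2^{n/3}<4.85$ and $\sum_{n\ge1}2^{-2n/3}<1.71$, inequality (20) gives

$$
\|y^{\rm f}\|_T\le\delta\sum_{n\le0}\|b^n\|_T\le9.7\,\delta h^{1/3}[y]_T,
$$

$$
\|\dot y^{\rm s}\|_T\le\delta\sum_{n\ge1}\frac{\|b^n\|_T}{2^{n-1}h}\le6.84\,\delta h^{-2/3}[y]_T.
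$$

Part (a) follows from $\|\Delta_h(y^{\rm s}-y^{\rm f})\|_T\le h\|\dot y^{\rm s}\|_T+2\|y^{\rm f}\|_T$.

For (b), take $h=1/(2\bar\varepsilon)$. Then $y^{\rm s}=\mathcal Qy$, and $6.84\cdot2^{2/3}<11$.

For (c), the elementary facts give

$$
\|\Delta_h\mathcal L_\tau y_i\|_T\le2\min\{1,h/\tau\}\|y_i\|_T\le2(h/\tau)^{1/3}\|y_i\|_T,\qquad
\big\|\tfrac d{dt}\mathcal L_\tau y_i\big\|_T\le\frac2\tau\|y_i\|_T.
$$

Sum over $k$ using $\tau_{ik}\ge2^{k-1}/\bar\varepsilon$, and then sum the squares over $i$. ∎
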